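# A short consistency proof for asymptotic covariance estimation by small Gaussian random perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Lan and Wang (2022) estimate the two matrices in the sandwich covariance of a consistent *M*-estimator by evaluating the loss at $K$ Gaussian perturbations of scale $\sigma$. Their main theorem states that both estimators are consistent as the sample size and $K$ grow and $\sigma$ is taken sufficiently small. We give a short proof that treats the two estimators together. It consists of an exact mean value identity, the law of large numbers and dominated convergence. We need only a square integrable score and, near the true parameter, a continuous Hessian with a square integrable envelope. No third derivative or variance calculation is used. We also make precise how small $\sigma$ must be. Any $\sigma\to0$ suffices if the Hessian condition holds on the whole space. If it holds only locally, then $\sigma^2\log K\to0$ suffices, and a counterexample shows that this requirement cannot be relaxed, even under the original conditions.

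*Keywords:* Covariance matrix estimation; Gaussian random perturbation; *M*-estimators

## 1. Introduction

An *M*-estimator minimizes an average loss over a sample. Its asymptotic covariance usually has the sandwich form $\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}$, where $\Sigma_1$ is the second moment of the score and $\Sigma_2$ is the expected Hessian. The classical estimators of these matrices are sample averages of derivatives of the loss (Newey and McFadden, 1994).

When derivatives are hard to obtain, they can be approximated from function values. Hong et al. (2015) study finite differences in extremum estimation. Gaussian directions are used in optimization to estimate gradients (Nesterov and Spokoiny, 2017) and Hessians (Zhu, 2021; Balasubramanian and Ghadimi, 2022). Chen et al. (2021) use random directions for online inference with the Kiefer–Wolfowitz algorithm. For a general *M*-estimator, Zhou et al. (2022) introduced the Gaussian random perturbation estimators of $\Sigma_1$ and $\Sigma_2$. Their main result, Theorem 1, states that both are consistent.

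Theirs is the only proof of that theorem known to us. For $\Sigma_2$, it expands the loss to third order and then expands one of the three resulting terms again. For $\Sigma_1$, it squares a different expansion and treats three further terms. The terms are controlled with a four-part lemma on the means and variances of Gaussian polynomials.

We show in this article that these decompositions are unnecessary. First, by the mean value theorem, each estimator is *exactly* a weighted double average of the matrix function whose mean it estimates, evaluated at intermediate points. The weights are the same for both estimators. Second, if the intermediate points are replaced by the true parameter, the average factors into ordinary sample means. Third, the cost of the replacement is controlled by one expectation that depends on neither the sample size nor the number of perturbations. The last step adapts the standard argument for plug-in averages (Newey and McFadden, 1994, Lemma 4.3). The only Gaussian identity needed is the fourth moment formula, a special case of Isserlis (1918) that is also Lemma 1(i) of Zhou et al. (2022). We verify it entry by entry, as in White et al. (2015).

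The argument has two further benefits. It uses two derivatives of the loss instead of three. It also isolates a requirement that is tacit in the original proof: the perturbed points must stay in the region where the derivatives are controlled. For $K$ perturbations of scale $\sigma$ around a consistent estimator, this holds with probability tending to one if the region is the whole space or if $\sigma^2\log K\to0$. We show that $\sigma^2\log K\to0$ describes exactly the tuning sequences for which the original local conditions guarantee consistency.

Section 2 defines the estimators and states the results, first without and then with nuisance parameters. Section 3 is a brief discussion. The proofs are in the Appendix.

## 2. Methodology

Subsection 2.1 contains the main theorem, and subsection 2.2 extends it to two-step estimators. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and dots denote derivatives in $\theta$.

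### 2.1. Asymptotic covariance for *M*-estimator

Let $X,X_1,X_2,\ldots$ be independent and identically distributed. Let $\Theta\subset\mathbb R^p$ be open, with $p$ fixed, and let $\ell(x,\theta)$ be a loss that is measurable in $x$. The *M*-estimator $\hat\theta$ minimizes $\mathcal L(\theta)=N^{-1}\sum_{i=1}^N\ell(X_i,\theta)$ over $\Theta$. We assume that $\hat\theta\to_p\theta_0$, the true parameter. This is part of the setting of Zhou et al. (2022, Section 2.1) and is used in their proof. Put

$$h_1(x,\theta)=\dot\ell(x,\theta)\dot\ell^\top(x,\theta),\qquad h_2(x,\theta)=\ddot\ell(x,\theta).$$

The matrices to be estimated are $\Sigma_j=E\{h_j(X,\theta_0)\}$ for $j=1,2$.

Let $Z,Z_1,Z_2,\ldots$ be independent $N(0,I_p)$ vectors, independent of the data. For a nonrandom $\sigma>0$, define the perturbations $\delta^{(k)}=\sigma Z_k$ and the quantities

$$D_{ik}=\ell(X_i,\hat\theta+\delta^{(k)})-\ell(X_i,\hat\theta),\qquad q_{1k}=\frac1{\sigma^2N}\sum_{i=1}^ND_{ik}^2,\qquad q_{2k}=\frac2{\sigma^2N}\sum_{i=1}^ND_{ik}.$$

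The initial estimators of Zhou et al. (2022) are $\hat\Sigma^{(k)}_{j,int}=q_{jk}Z_kZ_k^\top/2$. (For $j=1$ we follow the normalization $(2\sigma^4N)^{-1}$ of their Section 2.2 and Appendix B; the exponent $-4$ in their Section 2.1 is a misprint.) They subtract $(p+2)^{-1}\mathrm{tr}(\hat\Sigma^{(k)}_{j,int})I_p$ and average over $k$. Their final estimators, given in their equations (2.3) and (2.6), are therefore

$$\hat\Sigma_j=\frac1K\sum_{k=1}^Kq_{jk}W(Z_k),\qquad\text{where }\ W(z)=\frac12\Big(zz^\top-\frac{\|z\|^2}{p+2}I_p\Big).\tag{2.1}$$

If a perturbed point falls outside $\Theta$, the estimators may be defined arbitrarily. We use two conditions.

**(A1)** There is an open convex set $U$, with $\theta_0\in U\subset\Theta$, on which $\ell(x,\cdot)$ is twice continuously differentiable and $\|\ddot\ell(x,\theta)\|\le M(x)$, where $E\{M(X)^2\}<\infty$.

**(A2)** $E\|\dot\ell(X,\theta_0)\|^2<\infty$.

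These are weaker than Conditions (C1)–(C2) of Zhou et al. (2022). Their (C1) requires three continuous derivatives, with the second and third uniformly bounded near $\theta_0$. This gives (A1) with $U$ a ball and $M$ constant. Their (C2) requires a centered score and finite positive definite $\Sigma_1$ and $\Sigma_2$. This gives (A2), since $E\|\dot\ell(X,\theta_0)\|^2=\mathrm{tr}(\Sigma_1)$.

Let $\mathcal E$ be the event that $\hat\theta$ and all the points $\hat\theta+\delta^{(k)}$, $1\le k\le K$, lie in $U$.

**Theorem 1.** *Assume (A1)–(A2) and $\hat\theta\to_p\theta_0$. Let $\min\{N,K\}\to\infty$ and $\sigma\to0$, at arbitrary relative rates. Then, for $j=1,2$ and every $\varepsilon>0$,*

$$P\big(\mathcal E\cap\{\|\hat\Sigma_j-\Sigma_j\|>\varepsilon\}\big)\to0.\tag{2.2}$$

*Hence $\hat\Sigma_1\to_p\Sigma_1$ and $\hat\Sigma_2\to_p\Sigma_2$ whenever $P(\mathcal E)\to1$. This is the case if $U=\mathbb R^p$, and it is the case for every $U$ if $\sigma^2\log K\to0$.*

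Zhou et al. (2022) state their theorem with $\sigma\to0$ and interpret this as taking $\sigma$ sufficiently small, without giving a rate. Their proof applies the local bounds of (C1) between $\hat\theta$ and every perturbed point, so it too works on $\mathcal E$. Their recommended choice $\sigma=N^{-1}$ is covered by Theorem 1 whenever $\log K=o(N^2)$.

If their statement is instead read as allowing every $\sigma\to0$ under purely local bounds, it is false. The next result shows that Theorem 1 covers every tuning sequence for which their conditions guarantee consistency. It plays no part in the proof of Theorem 1.

**Proposition 1.** *Fix $p\ge1$ and a sequence $(N,K,\sigma)$ with $\min\{N,K\}\to\infty$, $\sigma\to0$ and $\sigma^2\log K\not\to0$. There is a model with $\Theta=\mathbb R^p$ and a loss infinitely differentiable in $\theta$ such that:*

*(i) Conditions (C1)–(C2) of Zhou et al. (2022) hold with $\Sigma_1=\Sigma_2=I_p$, and $\sqrt N(\hat\theta-\theta_0)\to_dN(0,I_p)$;*

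*(ii) along a subsequence, $\mathrm{tr}(\hat\Sigma_j)\to_p\infty$ for $j=1,2$.*

### 2.2. Asymptotic covariance for *M*-estimator with nuisance parameters

Now let the loss be $\ell(x,\theta,\gamma)$, where $\gamma$ is a finite-dimensional nuisance parameter with true value $\gamma_0$ and estimator $\hat\gamma$. Define $\hat\theta$ and the estimators (2.1) from the loss $\ell(x,\theta,\hat\gamma)$, and denote the latter by $\hat\Sigma_{n1}$ and $\hat\Sigma_{n2}$. Their targets are $\bar\Sigma_j=E\{h_j(X,\theta_0,\gamma_0)\}$, with $h_1=\dot\ell\dot\ell^\top$ and $h_2=\ddot\ell$ as before. The conditions become the following.

**(A3)** There are an open convex set $U$ with $\theta_0\in U\subset\Theta$, and an open neighborhood $V$ of $\gamma_0$, such that $\dot\ell$ and $\ddot\ell$ exist and are continuous in $(\theta,\gamma)$ on $U\times V$.

**(A4)** On $U\times V$, both $\|\ddot\ell(x,\theta,\gamma)\|$ and $\|\dot\ell(x,\theta_0,\gamma)\|$ are at most $M(x)$, where $E\{M(X)^2\}<\infty$.

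**Theorem 2.** *Assume (A3)–(A4) and $(\hat\theta,\hat\gamma)\to_p(\theta_0,\gamma_0)$. Let $\min\{N,K\}\to\infty$ and $\sigma\to0$. If $P(\mathcal E)\to1$, and in particular if $U=\mathbb R^p$ or $\sigma^2\log K\to0$, then $\hat\Sigma_{n1}\to_p\bar\Sigma_1$ and $\hat\Sigma_{n2}\to_p\bar\Sigma_2$.*

**Remark.** This is a version of Theorem 2 of Zhou et al. (2022) under different conditions. We drop their third derivative and their requirement that the mixed derivative have mean zero. We add continuity in $\gamma$ and an envelope for the score over $\gamma$, which their Conditions (C3)–(C4) do not list. Some regularity in $\gamma$ is unavoidable. For example, take $X\sim N(0,1)$, $\theta_0=0$, $\hat\gamma=\gamma_0+N^{-1}$ and $\ell(x,\theta,\gamma)=(x-\theta)^2/2+\theta^2I(\gamma\ne\gamma_0)$. The score at $\theta_0$ does not depend on $\gamma$, and $\bar\Sigma_2=1$, but $\hat\Sigma_{n2}=K^{-1}\sum_kZ_k^4\to_p3$.

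## 3. Discussion

Under (A1)–(A2), and with $\hat\theta$ consistent, the two perturbation estimators converge for the same reason as the classical plug-in estimators, provided the perturbed points stay in $U$. Each is an average of a continuous, dominated function evaluated near $\theta_0$, and the weight $W$ recovers a symmetric matrix from its quadratic form. If $\Sigma_2$ is also nonsingular, consistency of $\hat\Sigma_2^{-1}\hat\Sigma_1\hat\Sigma_2^{-1}$ follows by continuous mapping.

Two limitations are shared with the original theorem. The result gives no rate of convergence, and it does not cover nonsmooth losses such as that of quantile regression.

## Appendix

Appendix A contains the whole proof of the main theorem. Appendix B proves Proposition 1, and Appendix C proves Theorem 2.

### Appendix A. Proof of Theorem 1

Fix $j\in\{1,2\}$.

**Step I (an exact identity).** On $\mathcal E$, the segment from $\hat\theta$ to $\hat\theta+\sigma Z_k$ lies in $U$, and $\dot{\mathcal L}(\hat\theta)=0$. The mean value theorems of first and second order give points $\xi_{ik}$ and $\xi_k$ on this segment with

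$$D_{ik}=\sigma Z_k^\top\dot\ell(X_i,\xi_{ik}),\qquad \frac1N\sum_{i=1}^ND_{ik}=\frac{\sigma^2}2Z_k^\top\ddot{\mathcal L}(\xi_k)Z_k.$$

Insert the first formula in (2.1) if $j=1$. If $j=2$, insert the second and write $\xi_{ik}$ for $\xi_k$. In both cases,

$$\hat\Sigma_j=\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K\big\{Z_k^\top h_j(X_i,\xi_{ik})Z_k\big\}W(Z_k).\tag{A.1}$$

**Step II (the limit at $\theta_0$).** Let $\tilde\Sigma_j$ be the right side of (A.1) with every $\xi_{ik}$ replaced by $\theta_0$. Writing out the quadratic form and applying the law of large numbers to each factor, we get

$$\tilde\Sigma_j=\sum_{a,b=1}^p\Big\{\frac1N\sum_{i=1}^Nh_j(X_i,\theta_0)_{ab}\Big\}\Big\{\frac1K\sum_{k=1}^KZ_{ka}Z_{kb}W(Z_k)\Big\}\to_pE\{(Z^\top\Sigma_jZ)W(Z)\}.$$

A monomial in the coordinates of $Z$ has mean zero unless all its exponents are even. So, for symmetric $A$, the $(a,b)$ entry of $E\{(Z^\top AZ)ZZ^\top\}$ is $2A_{ab}$ if $a\ne b$, and $3A_{aa}+\sum_{c\ne a}A_{cc}$ if $a=b$. This matrix is thus $2A+\mathrm{tr}(A)I_p$, and its trace is $(p+2)\mathrm{tr}(A)$. By the definition of $W$, we have $E\{(Z^\top AZ)W(Z)\}=A$. Hence $\tilde\Sigma_j\to_p\Sigma_j$.

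**Step III (replacing $\xi_{ik}$ by $\theta_0$).** For $0<t\le1$, let

$$\omega_t(x,z)=\sup\big\{\|h_j(x,\theta)-h_j(x,\theta_0)\|:\ \theta\in U,\ \|\theta-\theta_0\|<t(1+\|z\|)\big\}.$$

By continuity, the supremum may be taken over rational $\theta$, so it is measurable, and $\omega_t\to0$ pointwise as $t\to0$. By (A1), $\omega_t(x,z)$ is at most $2\{\|\dot\ell(x,\theta_0)\|+M(x)(1+\|z\|)\}^2$ if $j=1$, and at most $2M(x)$ if $j=2$. Since $X$ and $Z$ are independent, (A1)–(A2) and dominated convergence give $E\{\|Z\|^4\omega_t(X,Z)\}\to0$ as $t\to0$.

Suppose that $\mathcal E$ occurs, $\sigma\le t$ and $\|\hat\theta-\theta_0\|<t$. Then $\|\xi_{ik}-\theta_0\|<t(1+\|Z_k\|)$. As $\|W(z)\|\le\|z\|^2$, identity (A.1) yields

$$\|\hat\Sigma_j-\tilde\Sigma_j\|\le\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K\|Z_k\|^4\omega_t(X_i,Z_k).$$

By Markov's inequality, for all $N$, all $K$ and all $\sigma\le t$,

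$$P\big(\mathcal E\cap\{\|\hat\Sigma_j-\tilde\Sigma_j\|>\varepsilon\}\big)\le P(\|\hat\theta-\theta_0\|\ge t)+\varepsilon^{-1}E\{\|Z\|^4\omega_t(X,Z)\}.\tag{A.2}$$

Take the upper limit in $(N,K,\sigma)$ with $t$ fixed, and then let $t\to0$. Together with Step II, this proves (2.2).

It remains to check the two cases in which $P(\mathcal E)\to1$. If $U=\mathbb R^p$, then $\mathcal E$ always occurs. In general, $U$ contains the open ball of radius $2\rho$ about $\theta_0$ for some $\rho>0$. Since $E\exp(\|Z\|^2/4)=2^{p/2}$, a union bound and Markov's inequality give

$$P(\mathcal E^c)\le P(\|\hat\theta-\theta_0\|\ge\rho)+2^{p/2}K\exp\{-\rho^2/(4\sigma^2)\},$$

which tends to zero if $\sigma^2\log K\to0$. ∎

### Appendix B. Proof of Proposition 1

Pass to a subsequence $(N_m,K_m,\sigma_m)$, $m\ge1$, along which $N_m\ge m2^m$ and $\sigma_m^2\log K_m\ge10\rho^2$ for some $\rho>0$. Let $X\sim N(0,I_p)$. Partition $\mathbb R^p$ into Borel sets $B_m$ with $P(X\in B_m)=2^{-m}$, and put $v(x)=N_mK_m$ on $B_m$. Choose a smooth $g:\mathbb R^p\to[0,1]$ that equals $0$ for $\|\theta\|\le\rho$ and $1$ for $\|\theta\|\ge2\rho$. Define

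$$\ell(x,\theta)=\tfrac12\|x-\theta\|^2+v(x)g(\theta),\qquad\theta_0=0.$$

For $\|\theta\|<\rho$ we have $\dot\ell=\theta-x$, $\ddot\ell=I_p$ and $\dddot\ell=0$. Also, $\hat\theta$ equals the sample mean $\bar X$ whenever $\|\bar X\|<\rho$. This proves (i).

For (ii), we drop the index $m$ from $N$, $K$ and $\sigma$. Let $\phi$ be the standard normal density. For large $m$,

$$P(\sigma\|Z\|\ge3\rho)\ge\phi(1+3\rho/\sigma)\ge\exp(-5\rho^2/\sigma^2)\ge K^{-1/2}.$$

So, with probability at least $1-\exp(-K^{1/2})$, some $k\le K$ has $\sigma\|Z_k\|\ge3\rho$. With probability at least $1-e^{-m}$, some $X_i$ with $i\le N$ lies in $B_m$. With probability tending to one, both events occur and $\|\bar X\|<\rho$.

In that case $g(\hat\theta)=0$ and $g(\hat\theta+\sigma Z_k)=1$ for this $k$. Therefore

$$N^{-1}\sum_{i=1}^ND_{ik}\ge N^{-1}\sum_{i=1}^Nv(X_i)\ge K.$$

It follows that $q_{2k}\ge2K/\sigma^2$ and, by the Cauchy–Schwarz inequality, $q_{1k}\ge K^2/\sigma^2$. All other $q_{jk'}$ are nonnegative; for $j=2$ this is because $\hat\theta$ minimizes $\mathcal L$. Since $\mathrm{tr}\{W(z)\}=\|z\|^2/(p+2)$, formula (2.1) gives

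$$\mathrm{tr}(\hat\Sigma_j)\ge\frac{9\rho^2}{(p+2)\sigma^4}\to\infty,\qquad j=1,2.\qquad∎$$

### Appendix C. Proof of Theorem 2

On $\mathcal E\cap\{\hat\gamma\in V\}$, Step I applied to $\ell(x,\theta,\hat\gamma)$ gives (A.1) for $\hat\Sigma_{nj}$, with $h_j(X_i,\xi_{ik},\hat\gamma)$ in the summand. Step II applied to $h_j(X_i,\theta_0,\gamma_0)$ gives the limit $\bar\Sigma_j$.

In Step III, take $t\le1$ so small that $\|\gamma-\gamma_0\|<t$ implies $\gamma\in V$. Let $\omega_t(x,z)$ be the supremum of $\|h_j(x,\theta,\gamma)-h_j(x,\theta_0,\gamma_0)\|$ over these $\gamma$ and the same $\theta$ as before. By (A3), it is measurable and tends to zero pointwise as $t\to0$. By (A4), it is at most $2M(x)^2(2+\|z\|)^2$ if $j=1$, and at most $2M(x)$ if $j=2$. Dominated convergence therefore applies again. Inequality (A.2) holds with the extra term $P(\|\hat\gamma-\gamma_0\|\ge t)$, which tends to zero for fixed $t$. The bound on $P(\mathcal E^c)$ is unchanged. ∎
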